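\documentclass[11pt]{article}
\usepackage[a4paper,scale=0.8]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,enumerate}

\newcommand{\vct}{\bm}
\newcommand{\K}{{\mathrm{K}}}
\newcommand{\trans}{{\mathrm{T}}}
\newcommand{\CutP}{\mathrm{CUT}^\square}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\vct{1}}
\newcommand{\JL}{J_{\mathrm{L}}}
\newcommand{\JH}{J_{\mathrm{H}}}
\newcommand{\JG}{J_{\mathrm{G}}}
\newcommand*{\abs}[1]{\lvert#1\rvert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Facets of the cut polytope \\ which are far from every triangle facet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Triangular elimination removes an edge from a facet inducing inequality
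  of the cut polytope by adding a triangle inequality through a new node.
  This can be done without a new node only if the facet is adjacent to a
  triangle facet. A conjecture going back to Deza and Deza (1994) asserts
  that every facet of the cut polytope of the complete graph $\K_n$ has
  such a neighbour. We disprove the conjecture, and show that it remains
  false when adjacency is replaced by any bounded distance. There is a
  constant $\gamma>0$ such that, for all large $n$, some facet is at
  distance more than $n^\gamma$ from every triangle facet in the ridge
  graph. In particular, the diameter of this graph grows at least
  polynomially. The same facet is as far from every zero-lifted facet,
  every hypermetric facet and every facet with integer coefficients
  smaller than $2^{n^\gamma}$.
\end{abstract}

\section{Introduction}

\paragraph*{Triangle facets and the ridge graph.}
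The triangle inequalities are the simplest facets of the cut polytope
$\CutP_n$ of the complete graph, and many constructions of other facets
start from them~\cite{DL}. Two facets are \emph{adjacent} if they meet in
a face of codimension two, called a ridge. The resulting graph on the
facets is the \emph{ridge graph}. Deza and Deza~\cite{DD} described it
for $n\le7$, and it has been conjectured that
\begin{quote}
  \emph{every facet of $\CutP_n$ is adjacent to a triangle facet}
\end{quote}
(see \cite{DD,DL} and Conjecture~1 of \cite{DDS}). Deza and Dutour
Sikiri\'c~\cite{DDS} verified this for the $217{,}093{,}472$ facets of
$\CutP_8$, whose ridge graph has diameter four. They also sampled more
than $10{,}000$ simplicial facets for each of $n=10,11,12$ without
finding a counterexample. The closest negative result concerns a
different polytope: Deza and Indik~\cite{DI} found by computer a vertex
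of the metric polytope on nine nodes which is adjacent to no cut. We know
of no earlier lower bound on the diameter of the ridge graph of $\CutP_n$
which grows with $n$.

\paragraph*{Relation of the ridge graph to the generation of facets.}
Avis, Imai and Ito~\cite{AII}, extending their work with
Sasaki~\cite{AIIS}, showed that a term $x_{uv}$ can be cancelled from a
facet inducing inequality without losing the facet property. Their
operation, triangular elimination, adds a triangle inequality on $u$, $v$
and a \emph{new} node. It turns facets for complete graphs into tight
Bell inequalities, at the price of one more observable for each cancelled
term. It is natural to ask whether an old node could be used instead.
This requires the facet to be adjacent to a triangle facet. In the other
direction, the theorem of \cite{AII} implies that every non-triangle
facet acquires such a neighbour as soon as one node is added to the graph
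(Section~\ref{subsect:elim}).

The ridge graph also underlies the computational generation of facets.
The adjacency decomposition method~\cite{CR} and its sampling
variants~\cite{DDS,Sta} find new facets and Bell inequalities by walking
in this graph from known ones. If the conjecture were true, one step from
the triangle facets would reach every facet of $\CutP_n$.

\paragraph*{Our results.}
We show that at least polynomially many steps are needed. For every large
$n$ we construct a facet of $\CutP_n$ such that all facets within
distance $n^\gamma$ of it use all $n$ nodes, have very large coefficients
and are not hypermetric (Theorem~\ref{theorem:main}). Hence the
conjecture is false, the ridge graph has diameter $n^{\Omega(1)}$, and
there are facets from which no edge can be eliminated without a new node
(Corollary~\ref{cor:main}). Our exponent $\gamma$ is small and the
construction needs very large $n$. We have not tried to optimize either.

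The main difficulty is degeneracy. A facet can contain far more cut
vectors than its dimension requires, so a single step can discard a large
part of them. We therefore follow the coefficients of the inequalities
along a walk, together with a selected family of ties between cuts. Three
familiar ideas lie behind the construction. These are minimization over
auxiliary variables in pseudo-Boolean optimization~\cite{BH}, the
description of a face by one minimizer in each fibre as in the Cayley
trick~\cite{HRS}, and the forcing of exponentially large weights by sign
conditions~\cite{Has}. No result from these works is needed in the proof.

\paragraph*{Organization of the paper.}
Section~\ref{sect:prelim} fixes notation and relates elimination to
adjacency. Section~\ref{sect:construction} states the main theorem and
gives the construction. Section~\ref{sect:walks} analyses walks in the
ridge graph and completes the proof. Section~\ref{sect:conclusion} lists
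open problems.

\section{Preliminaries} \label{sect:prelim}

General references are \cite{DL} for the cut polytope and \cite{Zie} for
convex polytopes.

\subsection{Cut polytope and quadratic functions}

For $S\subseteq\{1,\dots,n\}$, the cut vector $\vct{\delta}(S)$ has
$ij$-coordinate $1$ if $S$ contains exactly one of $i,j$, and $0$
otherwise. The convex hull $\CutP_n$ of these vectors has dimension
$\binom n2$. For a graph $G$ on the same nodes, $\CutP(G)$ is its
projection to the edges of $G$. The triangle facets are given by
$x_{ij}-x_{il}-x_{jl}\le0$ and $x_{ij}+x_{il}+x_{jl}\le2$. An inequality
$\vct{\alpha}^\trans\vct{x}\le\alpha_0$ \emph{uses} the node $i$ if some
$\alpha_{ij}$ is nonzero. A facet is \emph{zero-lifted} if its inequality
leaves some node unused.

We identify this inequality with the function
$f=\alpha_0-\vct{\alpha}^\trans\vct{\delta}(S)$ of the incidence vector
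$\xi\in\{0,1\}^{n-1}$ of $S\subseteq\{1,\dots,n-1\}$. This is the
covariance mapping (Section~5.2 of \cite{DL}). It gives a bijection onto
the polynomial functions of degree at most two, which we call
\emph{quadratic}. The coefficient of $\xi_i\xi_j$ in $f$ is
$2\alpha_{ij}$. We call $f$ \emph{valid} if $f\ge0$, and its zeros are
its \emph{roots}. We use two standard facts about full-dimensional
polytopes.

\begin{proposition} \label{prop:basic}
  \begin{enumerate}[(i)]
  \item For every nonzero valid $f$, some facet inducing function
    vanishes on all roots of $f$.
  \item If $f$ and $f'$ induce adjacent facets, the quadratic functions
    vanishing on their common roots form a space of dimension two.
  \end{enumerate}
\end{proposition}

If $c$ is a quadratic function, written as a function of sets, and
$\abs{S}=r\ge1$, then
\begin{equation} \label{eq:interp}
  c(S)=\sum_{\{u,v\}\subseteq S}c(\{u,v\})-(r-2)\sum_{u\in S}c(\{u\})
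       +\binom{r-1}{2}c(\varnothing),
\end{equation}
as one checks on monomials.

\subsection{Elimination and adjacency} \label{subsect:elim}

\begin{proposition} \label{prop:elim}
  Suppose that a positive combination of the inequalities of two distinct
  facets of $\CutP_n$ has no term $x_e$ and induces a facet of
  $\CutP(\K_n-e)$. Then the two facets are adjacent.
\end{proposition}

\begin{proof}
  Their intersection projects onto a face of dimension $\binom n2-2$, so
  it has at least this dimension.
\end{proof}

Take a non-triangle facet of $\CutP_n$ with $\alpha_{uv}\ne0$. Its
zero-lifting is a facet of $\CutP_{n+1}$~\cite{DL}. By Theorem~4 and
Proposition~6 of \cite{AII}, cancelling $x_{uv}$ with a triangle
inequality on $u,v,n+1$ gives a facet of $\CutP(\K_{n+1}-uv)$. So the
zero-lifting is adjacent to a triangle facet. The large distances found
below therefore drop to one when a single node is added.

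\section{Facets far from the triangle facets} \label{sect:construction}

\subsection{Statement and outline}

\begin{theorem} \label{theorem:main}
  There is a constant $\gamma>0$ such that, for all sufficiently large
  $n$, $\CutP_n$ has a facet $F_n$ with the following property. If
  $\vct{\alpha}^\trans\vct{x}\le\alpha_0$ induces a facet at distance at
  most $n^\gamma$ from $F_n$ in the ridge graph, then
  \begin{enumerate}[(i)]
  \item the inequality uses all $n$ nodes;
  \item two of the nonzero numbers $\abs{\alpha_{ij}}$ have ratio at
    least $2^{n^\gamma}$;
  \item there are no reals $\beta_1,\dots,\beta_n$ with
    $\abs{\alpha_{ij}}=\abs{\beta_i\beta_j}$ for all $i\ne j$.
  \end{enumerate}
\end{theorem}

Property~(i) excludes the zero-lifted facets, among them the triangle
facets. Property~(iii) excludes the hypermetric inequalities and their
switchings. With Proposition~\ref{prop:elim} we obtain the following.

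\begin{corollary} \label{cor:main}
  For large $n$, the facet $F_n$ is at distance more than $n^\gamma$ from
  every triangle facet, and so the ridge graph of $\CutP_n$ has diameter
  more than $n^\gamma$. No positive combination of the inequality of
  $F_n$ and a triangle inequality of $\K_n$ induces a facet of
  $\CutP(\K_n-e)$, for any edge $e$.
\end{corollary}

We divide the variables into a \emph{state} $s$ and auxiliary variables
$z$. All roots will have their state in a set $Y$ which carries just one
linear relation for quadratic functions. If a ridge has a root in a given
state, then its two facets have a common minimizer $z$ in that state.
Gadgets called \emph{gauges} turn these common minimizers into the
statement that the two facets have nearly equal coefficients. They work
at many levels of precision, and each step of a walk uses up one level.

It remains to make sure that the ridge has roots in enough states. This
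is done by auxiliary variables called \emph{guards}, which take both
values on the roots in a given state. A dimension count shows that one
step destroys at most three such ties. The ties would disturb the gauges
which control the guards themselves, so we put those gauges in unguarded
states. The linear relation on $Y$ then keeps the unguarded states under
control.

Let $k$ be a large integer, the number of steps. Put
\[
  \Gamma=2^k,\qquad \eps_\ell=\Gamma^{3\ell}\quad(1\le\ell\le k+2),\qquad
  U=\Gamma^{3k+8},\qquad U'=\Gamma U,\qquad \Lambda=4(k+1).
\]
Asymptotic notation refers to $k\to\infty$ and is uniform in all other
variables. We write $O^*(x)$ for a quantity of absolute value at most
$k^{O(1)}x$. Every set of nodes will have size $k^{O(1)}$, so a factor
$\Gamma$ absorbs all losses of this kind.

\subsection{States}

Split the first $n-1$ nodes into sets $A$, $B$, $J$, with variables
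$y\in\{0,1\}^A$, $w\in\{0,1\}^B$, $z\in\{0,1\}^J$. A \emph{state} is a
pair $s=(y,w)$. Let $m=\abs{A}$, fix $B_0=\{b_1,b_2,b_3\}\subseteq B$,
and let $A_*=A\cup\{*\}$, where $*$ is a new symbol. Write $e_u$ for a
unit vector. The set $Y$ consists of the following states, where
$a\ne a'$ range over $A$ and $b\ne b'$ over $B$:
\begin{align*}
  \varnothing&=(0,0), & [a,*]&=(e_a,0), & [a,a']&=(e_a+e_{a'},0),\\
  [b,*]&=(\one,e_b), & [b,a]&=(\one-e_a,e_b), & [b,b']&=(\one,e_b+e_{b'}),
\end{align*}
and $\tau=(\one,e_{b_1}+e_{b_2}+e_{b_3})$. The order inside a bracket is
immaterial. The states of $Y$ other than $\varnothing$ and the $[a,a']$
are called \emph{guarded}.

A quadratic function $c(s)$ is determined by its values on
$Y\setminus\{\tau\}$, and these values are arbitrary. Indeed, the states
with $w=0$ determine the terms without $w$, those with $\abs{w}=1$ the
terms $w_b$ and $w_by_a$, and those with $\abs{w}=2$ the terms
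$w_bw_{b'}$. Hence the values on $Y$ satisfy exactly one linear relation.
By (\ref{eq:interp}) it is
\begin{equation} \label{eq:relation}
  c(\tau)-\sum_{i<j}c[b_i,b_j]+\sum_ic[b_i,*]
  =c(\one,0)
  =\sum_{\{a,a'\}}c[a,a']-(m-2)\sum_ac[a,*]+\binom{m-1}2c(\varnothing).
\end{equation}

Every quadratic function of all the variables has the form
\[
  f(s,z)=c(s)+E_s(z),\qquad
  E_s(z)=\sum_{j\in J}\lambda_j(s)z_j+\sum_{\{i,j\}\subseteq J}q_{ij}z_iz_j,
\]
with $c$ quadratic and each $\lambda_j$ affine. We call $\lambda_j(s)$
the \emph{field} of $j$, and the $q_{ij}$ \emph{couplings}. Let
$\Psi(s)=-\min_zE_s(z)$. The \emph{slack} of $s$ is $c(s)-\Psi(s)$. Thus
$f$ is valid when all slacks are nonnegative, and then its roots are the
minimizers of $E_s$ in the states of slack zero. The node $j$ is
\emph{on} if $z_j=1$ and \emph{off} otherwise. Its \emph{local field} is
$\lambda_j(s)+\sum_{i\ne j}q_{ij}z_i$. At a minimizer,
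\begin{equation} \label{eq:local}
  \text{the local field of $j$ is $\ge0$ if $j$ is off, and $\le0$ if $j$ is on.}
\end{equation}

We describe $\lambda_j$ by the coordinates
\[
  \mu_{j*}=\tfrac12\lambda_j(\varnothing),\qquad
  \mu_{ja}=\lambda_j[a,*]-\mu_{j*},\qquad
  \mu_{jb}=\lambda_j[b,*]+\mu_{j*}.
\]
The coefficient of $y_a$ in $\lambda_j$ is then $\mu_{ja}-\mu_{j*}$. With
$\sigma_j=\sum_{a}\mu_{ja}-(m-4)\mu_{j*}$, we have for distinct
$u,v\in A_*$
\begin{equation} \label{eq:fields}
\begin{aligned}
  \lambda_j[u,v]&=\mu_{ju}+\mu_{jv}, &
  \lambda_j[b,b']&=\mu_{jb}+\mu_{jb'}-\sigma_j,\\
  \lambda_j[b,u]&=\mu_{jb}-\mu_{ju}, &\qquad
  \lambda_j(\tau)&=\textstyle\sum_{b\in B_0}\mu_{jb}+\mu_{j*}-2\sigma_j.
\end{aligned}
\end{equation}

\subsection{Gauges}

Let $T=2^L$ be $U$ or $U'$. Let $H$ be a set of size $k^{O(1)}$ with
weights $q_h\in\{0,1,2,4,\dots,T\}$, and write $q(P)=\sum_{h\in P}q_h$. A
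\emph{scale} is a subset of $H$ whose weights are $1,2,4,\dots,T$, once
each. Suppose that $k^3$ disjoint scales are specified. Suppose also that
$k^{O(1)}$ integers are given, called \emph{targets}, of absolute value
at most $R=O^*(T)$.

\begin{lemma} \label{lemma:gauge}
  There is a set $X$ of nodes, with integer values $\nu_u$ and sets
  $S_u\subseteq H$ for $u\in X$, and there are $\Lambda$ edge-disjoint
  graphs on $X$, four of each level $\ell=1,\dots,k+1$, with the
  following properties. For an edge $uv$, let
  $\Phi_{uv}(\xi,\zeta)=\xi_u+\xi_v+\zeta(S_u\cap S_v)$, where
  $\xi\in\mathbb{R}^X$ and $\zeta\in\mathbb{R}^H$.
  \begin{enumerate}[(i)]
  \item $\abs{X}$ is bounded by a fixed polynomial in $k$, $\abs{H}$,
    $R/T$ and the number of targets. Also $\abs{\nu_u}\le R+4T$ and
    $\abs{S_u}=O(k^3)$.
  \item Every target is the value of a \emph{target node} $u$, for which
    $S_u$ lies in the union of the scales and $q(S_u)=\Lambda T$.
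  \item Every edge of level $\ell$ has $\Phi_{uv}(\nu,q)=\pm\eps_\ell$,
    and is called positive or negative accordingly. At most one element
    of $S_u\cap S_v$ lies outside the scales.
  \item Suppose that $\Phi_{uv}(\xi,\zeta)\ge-\eta$ on the positive edges
    and $\Phi_{uv}(\xi,\zeta)\le\eta$ on the negative edges of one of the
    graphs, and that $\abs{\zeta_h}\le\eta$ for some $h$ of weight $U$.
    Then all entries of $\xi$ and $\zeta$ are $O^*(\eta T/U)$.
  \item Suppose that a number $\varphi$ with $\abs{\varphi}\ge10T$ is
    given, and that $r$ and $-r-T/2$ are at distance at least $T/4$ from
    $\varphi$ for every target $r$. Then we can also arrange that
    $\abs{\nu_u-\varphi}\ge T/k^2$ for all $u\in X$.
  \end{enumerate}
\end{lemma}

We call this structure a \emph{gauge}, and $\varphi$ its
\emph{forbidden value}.

\begin{proof}
  We give each edge a subset of $H$, its \emph{load}, and let $S_u$ be
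  the union of the loads at $u$. Call two distinct edges \emph{near} if
  they share an end or are joined by an edge. We shall make the loads of
  near edges disjoint, so that $S_u\cap S_v$ is exactly the load of $uv$.

  \emph{Comparisons.} Let $p_0,\dots,p_L$ be the first scale, where $p_i$
  has weight $2^i$. Consider one of the graphs, of level $\ell$. Write
  $\eps=\eps_\ell$ and $4\eps=2^r$. Its \emph{comparisons} are the
  following pairs of sets:
  \begin{enumerate}[(a)]
  \item $(\{p_i\},\{p_r,\dots,p_{i-1}\})$ for $r\le i\le L$;
  \item $(Q\cup\{p_r\},Q')$, whenever $Q,Q'\subseteq H\setminus\{p_r\}$
    are disjoint and of equal weight, and $Q\cup Q'$ has at most three
    elements, at most one of them outside the scales.
  \end{enumerate}
  Every comparison $(P,P')$ has $q(P)-q(P')=4\eps$. For each one, add to
  the graph a cycle on four new nodes $u_1,u_2,u_3,u_4$ with values $0$,
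  $\eps-q(P)$, $2\eps$, $-\eps$. Give $u_1u_2$ the load $P$, give
  $u_2u_3$ the load $P'$, and give the other two edges empty loads. Then
  $u_1u_2$ and $u_3u_4$ are positive, and $u_2u_3$ and $u_4u_1$ are
  negative.

  \emph{The ring.} Take the nodes of all these cycles, for all the
  graphs, and one new node for each target. By inserting further nodes,
  arrange them in a cyclic sequence $(v_i)_{i\in\mathbb{Z}_N}$,
  $N>2\Lambda$, in which consecutive values differ by at most
  $T/(8\Lambda)$ and each target node is followed by $2\Lambda$ nodes of
  the same value. Add nodes $v'_i$ of value $-\nu_{v_i}-T/2$. For~(v),
  the inserted values must avoid two intervals of length $2T/k^2$. They
  can do so, since these are much shorter than the permitted step.

  For $1\le d\le\Lambda$, the $d$th graph receives the positive edges
  $v_iv'_{i+2d-1}$ and the negative edges $v_iv'_{i+2d}$, for all $i$.
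  For (iii) to hold, the load of such an edge $v_iv'_{i'}$ must have
  weight $T/2+\nu_{v_{i'}}-\nu_{v_i}\pm\eps$. This is an integer in
  $[0,T]$, so any one scale can supply the load. An edge is near
  $O(k^2)$ others, and each load meets at most four scales. We can
  therefore choose the scales greedily so that near edges have disjoint
  loads. Now (i) and (iii) hold, as $L=O(k^2)$. At a target node the
  loads come in $\Lambda$ pairs of weights $T/2\pm\eps$, which
  gives~(ii).

  \emph{Proof of (iv).} Assume first that $\zeta(p_L)=0$, in place of the
  hypothesis on $\zeta_h$. The four inequalities on the cycle of a
  comparison add up to $\zeta(P)-\zeta(P')\ge-4\eta$. Let
  $t_i=\zeta(p_r)+\dots+\zeta(p_i)-4\eta$. The comparisons~(a) give
  $\zeta(p_r)\ge-4\eta$, then $t_i\ge2t_{i-1}$ for $r<i<L$, and finally
  $t_{L-1}\le0$. Hence $t_r\le0$ and $\abs{\zeta(p_r)}\le4\eta$. The
  comparisons~(b) now give $\abs{\zeta(Q)-\zeta(Q')}\le8\eta$. For the
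  second scale $p'_0,\dots,p'_L$ this yields
  $\abs{\zeta(p'_L)}\le8\eta$ and, with the help of the third scale,
  $\abs{2\zeta(p'_i)-\zeta(p'_{i+1})}\le16\eta$. So
  $\abs{\zeta(p'_i)}\le16\eta$ for all $i$. Comparing each remaining
  element with some $p'_i$ or with the empty set, we find that all
  entries of $\zeta$ are $O(\eta)$.

  The two ring edges at $v'_{i+2d}$ then give
  $\xi(v_i)\le\xi(v_{i+1})+O^*(\eta)$. Going round the ring, all the
  $\xi(v_i)$ agree up to $O^*(\eta)$. The edges $u_3u_4$ and $u_4u_1$ of
  any comparison show that their common value is $O^*(\eta)$. The two
  edges at $v'_i$ give the same bound for $\xi(v'_i)$.

  In general, put $t=\zeta(p_L)/T$ and apply the above to
  $(\xi-t\nu,\zeta-tq)$. Its entries are $O^*(\eta+\abs{t}\eps)$. The
  entry at $h$ gives $\abs{t}U\le\eta+O^*(\eta+\abs{t}\eps)$. Since
  $\eps\le U/\Gamma$, we get $t=O^*(\eta/U)$, and (iv) follows.
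\end{proof}

\subsection{The construction}

The set $J$ consists of the \emph{heavy} nodes $\JH$, the \emph{guards}
$\JG$ and the \emph{light} nodes $\JL$. We define reference values
$\bar q_{ij}$ and $\bar\mu_{ju}$ for the couplings and coordinates. Let
\[
  \abs{\JH}=k^6,\qquad W'=2\abs{\JH}U',\qquad D'=k^2W',\qquad
  W=k^CU,\qquad D=k^2W,
\]
where the integer constant $C$ is fixed below. For any couplings and
coordinates, and $j\notin\JL$, we put
\[
  \kappa_j=\sum_{i\in\JL}q_{ij},\qquad \rho_j=\tfrac12(\sigma_j-\kappa_j).
\]
By (\ref{eq:fields}),
\begin{equation} \label{eq:rho}
  \lambda_j[b,b']+\kappa_j=\mu_{jb}+\mu_{jb'}-2\rho_j,\qquad
  \lambda_j(\tau)+\kappa_j=\sum_{b\in B_0}\mu_{jb}+\mu_{j*}-4\rho_j-\kappa_j.
\end{equation}

\paragraph*{Heavy nodes and the set $B$.}
Choose the couplings between heavy nodes from $\{1,2,4,\dots,U'\}$ so
that every value occurs at least $k^3$ times at every heavy node. There
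are $O(k^2)$ values, so a random choice works. For $h\in\JH$, take a
gauge $X'_h$ with $T=U'$, $H=\JH\setminus\{h\}$ and weights
$\bar q_{hh'}$. Its targets are the multiples of $W'$ in $[-2kD',2kD']$,
and the numbers $r-\Lambda U'$ with $r$ a multiple of $W$ in
$[-300D,300D]$. Let $B$ be the disjoint union of $B_0$ and these gauges.

\paragraph*{Guards and light nodes.}
A guard of the \emph{first type} has a \emph{kind} $v\in B\cup\{*\}$. A
guard of the \emph{second type} has as its kind a state $[b,b']$ or
$\tau$. Take $k^4$ guards of each kind, and let
$\abs{\JL}=k^7(\abs{\JH}+\abs{\JG})$. By Lemma~\ref{lemma:gauge}(i),
$\abs{J}$ is bounded for large $k$ by a polynomial which does not depend
on $C$. Fix $C$ so that $W\ge2\abs{J}U$.

Choose the couplings between light nodes from $\{1,2,4,\dots,U\}$ so that
every value occurs at least $k^3$ times at every light node, and any two
light nodes have coupling $U$ with a common third one. Again a random
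choice works. Give each heavy node and each guard a set of
\emph{private} light nodes, these sets being disjoint, and couple it to
them with weights forming $k^3$ scales with top weight $U$. All remaining
couplings are zero. In particular, a guard is coupled only to its private
nodes.

\paragraph*{Coordinates on $B\cup\{*\}$.}
For a heavy node $h$, put $\bar\mu_{h*}=2D$, and give $b_1,b_2,b_3$ the
coordinates $kD',kD',-kD'$. For other $b\in B$, let $\bar\mu_{hb}$ be
$\nu_b$ if $b\in X'_h$, $-D'$ if $h\in S_b$, and $2D'$ otherwise. For the
other nodes $j$ we use the following table, which also names the
\emph{anchors} of each guard.
\[
\begin{array}{l|c|l|l}
  j & \bar\mu_{j*} & \text{coordinates on $B$} & \text{anchors}\\ \hline
  \text{light} & -D & & \\
  \text{guard of kind $*$} & -3D & -3D\text{ at every }b & *\\
  \text{guard of kind $b$} & -D & 3D\text{ at }b & b\\
  \text{guard of kind $[b,b']$} & 2D & 5D,\ -5D\text{ at }b,\ b' & *,\ b'\\
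  \text{guard of kind $\tau$} & 2D &
    5D,\ 3D,\ \bar\kappa_j-10D\text{ at }b_1,\ b_2,\ b_3 & *,\ b_2,\ b_3
\end{array}
\]
For the kind $[b,b']$ we fix either order of $b,b'$. A guard of the
second type has $2k+3$ more anchors $d_0$ and $d_\ell^\pm$
($1\le\ell\le k+1$), with coordinates $0$ and $\pm\eps_\ell$. They are
distinct nodes of $B\setminus B_0$ not named in its row. All coordinates
on $B$ not yet specified are $100D$.

\paragraph*{The set $A$.}
For every $j\in J$, take a gauge $X_j$ with $T=U$,
$H=\{i\ne j\mid\bar q_{ij}\le U\}$ and weights $\bar q_{ij}$, whose
scales consist of light nodes. Its targets are the odd multiples of $W/2$
in $[-200D,200D]$. For a guard $g$ we add, for $1\le\ell\le k+1$, the
targets
\begin{equation} \label{eq:stations}
  \bar\mu_{gb}\pm\eps_\ell\quad\text{for each anchor $b\in B$},\qquad
  -\bar\mu_{g*}-\Lambda U\pm\eps_\ell\quad\text{if $*$ is an anchor}.
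\end{equation}
We also prescribe the forbidden value $\varphi=-3D$ for the first type
and $\varphi=5D$ for the second. The hypothesis of
Lemma~\ref{lemma:gauge}(v) holds by the table. Let $A$ be the disjoint
union of the gauges $X_j$ and a set of \emph{dummy} nodes with
$S_a=\varnothing$. The number of dummy nodes is arbitrary subject to
$k\sum_j\abs{X_j}\le m\le k^{O(1)}$.

\paragraph*{Coordinates on $A$.}
Say that $a\in A$ \emph{touches} $j$ if $a\in X_j$ or $j\in S_a$. Each
$a$ touches $O(k^3)$ nodes. It is \emph{clear} of a guard $g$ if it
touches neither $g$ nor a private node of $g$. Put
\[
  \bar\mu_{ja}=\begin{cases}
    \nu_a & \text{if $a\in X_j$,}\\
    -D & \text{if $j\in S_a$,}\\
    3D & \text{if $j$ is a guard of the first type and $a$ is clear of $j$,}\\
    2D & \text{otherwise.}
  \end{cases}
\]
If $j$ is heavy or a guard of the second type, then $\bar\mu_{j*}=2D$ and
so $\bar\rho_j=O(mD/k)$. For these $j$, add a common number $O(D/k)$ to
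the coordinates at the dummy nodes so that $\bar\rho_j=0$.

\paragraph*{Duties.}
A \emph{duty} is one of the following triples $(g,u,s)$.
\begin{itemize}
\item For $g$ of kind $*$: $(g,u,[u,*])$, where $u\in B$, or $u\in A$ is
  clear of $g$.
\item For $g$ of kind $b$: $(g,a,[b,a])$, where $a$ is clear of $g$.
\item For $g$ of kind $[b,b']$ or $\tau$: $(g,b,[b,b'])$ or
  $(g,b_1,\tau)$, respectively.
\end{itemize}
Every guarded state occurs in at least $k^4-O(k^3)$ duties. A duty is
\emph{active} on a set $Z$ of points $(s,z)$ if $Z$ contains two points
with the state of the duty and different values of $z_g$.

\section{Walks in the ridge graph} \label{sect:walks}

Fix light nodes $i_0,i_1$ with $\bar q_{i_0i_1}=U$. The following
condition does not involve $c$.

\begin{definition}[Closeness]
  Let $1\le\ell\le k+2$. A quadratic function is \emph{$\ell$-close} if
  $q_{i_0i_1}=U$ and the quantities below differ from their reference
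  values by at most the stated amounts.
  \begin{enumerate}[({C}1)]
  \item By $\eps_\ell/\Gamma$: all couplings; $\mu_{ju}$ for $u\in X_j$;
    $\mu_{hb}-\rho_h$ for heavy $h$ and $b\in X'_h$; $\mu_{gv}$ for the
    anchors $v$ of a guard $g$; and $\rho_g$ for guards of the second
    type.
  \item By $10\ell W$: all $\mu_{ju}$ with $j$ not heavy; and
    $\mu_{hu}-\rho_h$ for heavy $h$ and $u\in A_*$.
  \item By $10\ell W'$: $\mu_{hb}-\rho_h$ for heavy $h$ and $b\in B$.
  \end{enumerate}
\end{definition}

Suppose that $f$ is $\ell$-close. Applying (C1) and (C2) to a node of
$X_h$ gives $\rho_h=o(D)$ for heavy $h$. So for $b\in B$ the coordinate
$\mu_{hb}$ is within $o(D')$ of its reference value. Every other
coordinate is $O(D)$ and within $o(D)$ of its reference value. For light
nodes and guards of the first type, the dummy nodes give
$\sigma_j\ge mD$. By (\ref{eq:local}) and (\ref{eq:fields}), every
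minimizer of $E_s$ obeys the following rules.
\begin{enumerate}[({R}1)]
\item A node with field greater than $W$ is off. A node $j$ with field
  less than $-W$ is on, provided that no node $i$ with $\bar q_{ij}>U$ is
  on. A node with field less than $-W'$ is on.
\item In the states $[b,b']$ and $\tau$, all light nodes and all guards
  of the first type are on.
\item In $[b,*]$ all light nodes are off. In $[b,a]$ every light node $i$
  with $a\notin X_i$ is off.
\end{enumerate}

\subsection{Validity}

Put $M=\abs{\JL}D$ and $M'=k\abs{\JH}D'$.

\begin{lemma} \label{lemma:valid}
  Let $f$ be $\ell$-close, with slack zero in every guarded state. Then
  $c(\one,0)=(1+o(1))M'$. If the remaining states of $Y$ have nonnegative
  slack, then every state outside $Y$ has positive slack.
\end{lemma}

\begin{proof}
  Write $t^-=\max\{-t,0\}$. Replacing $q$ by $\bar q$ changes $\Psi$ by
  $o(D)$. Since $\bar q\ge0$, nodes with nonnegative field may then be
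  taken to be off. So, up to $o(D)$,
  \begin{equation} \label{eq:lipschitz}
    0\le\Psi(s)\le\sum_j\lambda_j(s)^-,\qquad
    \abs{\Psi(s)-\Psi(s')}\le\sum_j\abs{\lambda_j(s)^--\lambda_j(s')^-}.
  \end{equation}

  \emph{Case 1: $y=\one$ and $\abs{w}=p\ge1$.} Write $w_i$ for $w_{b_i}$.
  The fields of the nodes which are not heavy are $O^*(pU)$. The field of
  a heavy node $h$ is $kD'(w_1+w_2-w_3)+O(pD')$, plus $O(kD')$ for each
  $b\in X'_h$ with $w_b=1$. The absolute values of all couplings add up
  to $o(M')$. Hence
  \[
    \Psi(\one,w)=M'w_3(1-w_1)(1-w_2)+o(pM').
  \]
  The quadratic function $\tilde c(w)=c(\one,w)-M'w_3(1-w_1-w_2)$ is
  therefore $o(M')$ for $p=1,2$, and is $(1+o(1))M'$ at $B_0$. By
  (\ref{eq:interp}) at $B_0$, we get
  $c(\one,0)=\tilde c(0)=(1+o(1))M'$. By (\ref{eq:interp}) again, the
  slack for $p\ge3$ is
  \[
    M'\left(\binom{p-1}2-w_1w_2w_3\right)+o(p^2M').
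  \]
  This is positive for every such state other than $\tau$.

  \emph{Case 2: $w=0$ and $\abs{y}=r\ge1$.} The field of $j$ is
  $\sum_ay_a\mu_{ja}-(r-2)\mu_{j*}=O(rD)$. For light $j$, it becomes
  positive if $\mu_{ja}$ is replaced by $2D$ whenever $a$ touches $j$. So
  (\ref{eq:lipschitz}) gives
  \[
    \Psi(y,0)=O\bigl(rD(k^3+\abs{\JH}+\abs{\JG})\bigr)=o(rM).
  \]
  In particular $c[a,*]=o(M)$. Also $c[a,a']\ge\Psi[a,a']\ge0$. Turning
  on exactly the light nodes shows that
  $c(\varnothing)\ge\Psi(\varnothing)\ge M$. By (\ref{eq:interp}), the
  slack for $r\ge3$ is at least $\binom{r-1}2M-o(r^2M)>0$. We also note
  that the coefficient of $y_ay_{a'}$ in $c$ satisfies
  \begin{equation} \label{eq:caa}
    c_{aa'}=c[a,a']-c[a,*]-c[a',*]+c(\varnothing)
    \ge c(\varnothing)-o(M)\ge0.9M.
  \end{equation}

  In the remaining cases, let $Q=\{a\mid y_a=0\}$ and $r=\abs{Q}\ge1$.
  Put $\partial_a(w)=c(\one-e_a,w)-c(\one,w)$. This is affine in $w$, and
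  \begin{equation} \label{eq:holes}
    c(y,w)-c(\one,w)=\sum_{a\in Q}\partial_a(w)+\sum_{\{a,a'\}\subseteq Q}c_{aa'}.
  \end{equation}

  \emph{Case 3: $w=e_b$.} Every field differs by $O(rD)$ from its value
  in $[b,*]$, where the light fields are positive. After the replacement
  made in Case~2, each light field is at least $100D-4rD$. So
  \[
    \abs{\Psi(y,e_b)-\Psi[b,*]}\le4M\max\{r-25,0\}+o(rM).
  \]
  Taking $r=1$ gives $\partial_a(e_b)=o(M)$. Since $4(r-25)\le r^2/25$,
  it follows from (\ref{eq:caa}) and (\ref{eq:holes}) that the slack for
  $r\ge2$ is at least $0.9M\binom r2-Mr^2/25-o(rM)>0$.

  \emph{Case 4: $\abs{w}=p\ge2$.} By (\ref{eq:caa}),
  $\partial_a(0)=c(\varnothing)-c[a,*]-\sum_{a'\ne a}c_{aa'}\le-mM/2$.
  Therefore
  \[
    \partial_a(w)=\sum_bw_b\partial_a(e_b)-(p-1)\partial_a(0)\ge mM/4.
  \]
  On the other hand, $\abs{\Psi(y,w)-\Psi(\one,w)}=O(rD\abs{J})=O(rM)$.
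  By (\ref{eq:holes}), the slack of $(y,w)$ exceeds that of $(\one,w)$,
  which is nonnegative by Case~1.
\end{proof}

\subsection{Change of the coefficients in one step}

We say that a set $Z$ of points \emph{meets} a state $s$ if it contains
some $(s,z)$.

\begin{lemma} \label{lemma:step}
  Let $f$ be valid and $\ell$-close, with $\ell\le k+1$. Let $Z$ be a set
  of roots of $f$ which meets every guarded state, and all but at most
  three states of $Y$. Then every nonzero valid function $f'$ vanishing
  on $Z$ has a positive multiple which is $(\ell+1)$-close.
\end{lemma}

\begin{proof}
  Write $\eps=\eps_\ell$. Assume until the last step that $f'$ has
  $q_{i_0i_1}=U$. A point of $Z$ is a minimizer in its state for both
  functions. We use $f$ to determine which nodes are on, and then apply
  (\ref{eq:local}) to $f'$. The \emph{error} of a quantity is its value
  for $f'$ minus its reference value.

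  \emph{Step 1: the gauges in $A$.} Let $j\in J$. For one of the four
  graphs of level $\ell$ on $X_j$, the set $Z$ meets $[u,v]$ for all
  edges $uv$. In such a state, a node $i\ne j$ outside $S_u\cap S_v$ has
  field at least $D-o(D)$, and is off. The nodes of $S_u\cap S_v$ have
  field $-2D+o(D)$. By Lemma~\ref{lemma:gauge}(iii) and the choice of
  $H$, no two nodes of $(S_u\cap S_v)\cup\{j\}$ have reference coupling
  above $U$. So the nodes of $S_u\cap S_v$ are on, by (R1).

  The local field of $j$ is thus $\Phi_{uv}$, evaluated at the
  coordinates and couplings of $j$. For $f$ it equals
  $\pm\eps+O^*(\eps/\Gamma)$, so $j$ is off for a positive edge and on
  for a negative edge. By (\ref{eq:local}) for $f'$, the errors satisfy
  the inequalities of Lemma~\ref{lemma:gauge}(iv) with $\eta=\eps$.

  We apply that assertion four times: to $i_0$, to the light nodes having
  reference coupling $U$ with $i_0$, to all light nodes, and to all of
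  $J$. Each time a coupling of weight $U$ is already known to have error
  $O^*(\eps)$. Hence all $\mu_{ju}$ with $u\in X_j$, and all $q_{ij}$
  with $\bar q_{ij}\le U$, have error $O^*(\eps)$.

  From now on, couplings with reference value zero contribute
  $O^*(\eps/\Gamma)$ to a local field for $f$, and $O^*(\eps)$ for $f'$.
  We call these contributions \emph{noise}.

  \emph{Step 2: the gauges in $B$.} Let $h$ be heavy, and let $uv$ be an
  edge of level $\ell$ in $X'_h$. In the guarded state $[u,v]$ all light
  nodes are on, and a heavy node other than $h$ is on exactly when it
  lies in $S_u\cap S_v$. By (\ref{eq:rho}), the local field of $h$ is, up
  to noise, $\Phi_{uv}$ evaluated at the numbers $\mu_{hb}-\rho_h$ and
  $q_{hh'}$. Step~1 controls a coupling $q_{hh'}$ of weight $U$. So
  Lemma~\ref{lemma:gauge}(iv) applies with $\eta=O^*(\eps)$, and all
  these numbers have error $O^*(\Gamma\eps)$.

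  \emph{Step 3: the anchors.} Let $v$ be an anchor of a guard $g$, and
  let $u\in X_g$ be one of the two target nodes provided for $v$ and
  $\ell$ in (\ref{eq:stations}). The state $[v,u]$ is guarded. If
  $v\in B$, the private nodes of $g$ are off by (R3), and the local field
  of $g$ is $\mu_{gv}-\mu_{gu}$ up to noise. If $v=*$, the private nodes
  which are on are those of $S_u$, and the local field is
  $\mu_{g*}+\mu_{gu}+\sum_{i\in S_u}q_{gi}$ up to noise. In either case
  the reference values for the two choices of $u$ are $\eps$ and $-\eps$.
  So $g$ is off for one choice and on for the other, and $\mu_{gv}$ has
  error $O^*(\eps)$.

  If $g$ is of the second type, its local field in $[d_0,d_\ell^\pm]$ is
  $\mu_{gd_0}+\mu_{gd_\ell^\pm}-2\rho_g$ up to noise, with reference
  value $\pm\eps$. Hence $\rho_g$ also has error $O^*(\eps)$. All errors
  so far are at most $\Gamma^2\eps=\eps_{\ell+1}/\Gamma$. This proves
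  (C1) for $f'$.

  \emph{Step 4: the remaining coordinates.} Let $j$ be light or a guard,
  and let $u\in(A_*\cup B)\setminus X_j$. Let $v$ run over the target
  nodes of $X_j$ for the odd multiples of $W/2$. Up to $o(W)$, the fields
  $\lambda_j[u,v]$ for $f$ form a progression of difference $W$ which
  extends beyond $\pm D$. At least four of them lie in $(W,6W)$, and $Z$
  meets one of the corresponding states. There $j$ is off, so its field
  for $f'$ is at least $-W$. In the same way, some field in $(-6W,-W)$
  for $f$ is at most $W$ for $f'$. Since each $\mu_{jv}$ changes by
  $o(W)$ from $f$ to $f'$, the coordinate $\mu_{ju}$ changes by at most
  $8W$.

  Next let $h$ be heavy and $u\in A_*$. Let $v$ run over the target nodes
  of $X'_h$ for the targets $r-\Lambda U'$. In $[v,u]$, the heavy nodes
  other than $h$ which are on are those of $S_v$. For both functions, the
  local field of $h$ is therefore within $W$ of
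  \[
    \Bigl(\mu_{hv}-\rho_h+\sum_{h'\in S_v}q_{hh'}\Bigr)-(\mu_{hu}-\rho_h).
  \]
  The first bracket is $r+o(W)$. The same argument shows that
  $\mu_{hu}-\rho_h$ changes by at most $8W$.

  Finally let $h$ be heavy and $b\in B\setminus X'_h$. Use the states
  $[b,v]$, with $v$ a target node of $X'_h$ for a multiple of $W'$. The
  local field of $h$ is within $W'$ of
  $(\mu_{hb}-\rho_h)+(\mu_{hv}-\rho_h)$, and so $\mu_{hb}-\rho_h$ changes
  by at most $8W'$. This proves (C2) and (C3).

  \emph{Step 5: normalization.} It remains to exclude that $f'$ has
  $q_{i_0i_1}=\omega U$ with $\omega\le0$. In that case
  $f''=f'-\omega f$ is nonzero, valid and zero on $Z$. By Steps~1--4,
  $f+tf''$ is $(\ell+1)$-close for every $t\ge0$. Closeness bounds all
  coordinates and couplings, so $f''$ depends only on the state. It
  vanishes in the guarded states. By (\ref{eq:relation}) and
  nonnegativity, it vanishes on all of $Y$. Hence $f''=0$, a
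  contradiction.
\end{proof}

\subsection{Loss of duties in one step}

\begin{lemma} \label{lemma:duties}
  Let $f$ and $f'$ induce adjacent facets, and let $Z$ be the set of
  their common roots. Suppose that $f$ is $\ell$-close and that all its
  roots have their state in $Y$. Then $Z$ meets all but at most three
  states of $Y$. Of the duties active on the roots of $f$, at most three
  are not active on $Z$.
\end{lemma}

\begin{proof}
  For $u\in A\cup B$, let $\pi_u(s)$ be the affine function whose
  coordinate at $u$ is $1$ and whose other coordinates are $0$. Let
  $(g,u,s)$ be active on the roots of $f$. We claim that
  \begin{equation} \label{eq:claim}
    \text{in each state $s'\in Y\setminus\{s\}$ with $\pi_u(s')\ne0$,
      all minimizers for $f$ have the same $z_g$.}
  \end{equation}

  In the state $s$, the private nodes of $g$ are all on if $g$ is of the
  second type, by (R2). They are all off if $g$ is of the first type, by
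  (R3) or, for $s=[a,*]$, because their fields are $D+o(D)$. The table
  and (\ref{eq:rho}) show that the local field of $g$ then has reference
  value zero. Apart from $\mu_{gu}$, it involves only quantities listed
  in (C1). Both values of $z_g$ occur, so (\ref{eq:local}) gives
  \[
    \mu_{gu}=\bar\mu_{gu}+O^*(\eps_\ell).
  \]

  By (\ref{eq:fields}), $s'$ is of the form $[u,v]$, $[b,b']$ or $\tau$.
  Suppose first that $s'=[u,v]$ with $v\in X_g$. The private nodes of $g$
  are off, by (R3) if $u\in B$, and because $u$ is clear of $g$ if
  $u\in A$. The local field of $g$ is then
  $\pm(\nu_v-\varphi)+O^*(\eps_\ell)$, where $\varphi$ is the forbidden
  value. Its sign is fixed, since $\abs{\nu_v-\varphi}\ge U/k^2$ and
  $\eps_\ell\le U/\Gamma^2$.

  In all other cases (R1) or (R2) decides $z_g$. For the first type, (R2)
  covers $[b,b']$ and $\tau$, and in the remaining states $[u,v]$ the
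  field has absolute value at least $2D-o(D)$. For the second type we
  have $u\in B$ and $\bar\mu_{gu}=5D$. The field in $[u,v]$ is $3D+o(D)$
  or $6D+o(D)$ if $v\in A_*\setminus X_g$, and has absolute value at
  least $5D-o(D)$ if $v\in B$. The only other possibility is $s'=\tau$,
  with $u\in B_0$ and $g$ of kind $[b,b']$. There the field exceeds
  $100D$. This proves (\ref{eq:claim}).

  Now suppose that $d$ duties are active on the roots of $f$ but not on
  $Z$. For each of them, (\ref{eq:claim}) shows that the quadratic
  function $z_g\pi_u$ agrees on $Z$ with some function of the state,
  defined on $Y$. The restrictions of quadratic functions form a
  hyperplane in $\mathbb{R}^Y$. So there is a space of linear
  combinations of these $z_g\pi_u$, of dimension at least $d-1$, whose
  members agree on $Z$ with quadratic functions of the state. Distinct
  duties have distinct pairs $(g,u)$, so the $z_g\pi_u$ are linearly
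  independent modulo functions of the state. We obtain $d-1$ independent
  quadratic functions vanishing on $Z$. By
  Proposition~\ref{prop:basic}(ii), $d\le3$.

  Similarly, if $Z$ misses $d$ states of $Y$, then $d-1$ independent
  quadratic functions of the state vanish on $Z$, and again $d\le3$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
  Choose a constant $C'$ such that the construction needs at most
  $k^{C'}$ nodes. Given a large $n$, let $k=\lfloor n^{1/C'}\rfloor$ and
  add dummy nodes until there are exactly $n$ nodes. Fix
  $0<\gamma<1/C'$, so that $n^\gamma\le k-1$ for large $n$.

  Let $\bar f$ have the reference coordinates and couplings, so that it
  is $1$-close. Choose its part $c$ so that every state of
  $Y\setminus\{\varnothing\}$ has slack zero. This is possible because
  $c(\varnothing)$ occurs in (\ref{eq:relation}). By
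  Lemma~\ref{lemma:valid}, $c(\one,0)\ge M'/2\ge\Gamma U$. In the states
  with $w=0$ we have $\Psi=O^*(U)$. So (\ref{eq:relation}) gives
  $c(\varnothing)>\Psi(\varnothing)$, and $\bar f$ is valid by
  Lemma~\ref{lemma:valid}.

  We saw in the proof of Lemma~\ref{lemma:duties} that, for the reference
  values, the local field of $g$ is zero at each minimizer in the state
  of a duty $(g,u,s)$. Hence all duties are active on the roots of
  $\bar f$. By Proposition~\ref{prop:basic}(i), some facet inducing
  function $f_0$ vanishes on these roots. Let $F_n$ be its facet.

  Let $f_0,f_1,\dots,f_d$, with $d\le k$, induce the facets along a walk
  in the ridge graph. We show by induction that, after scaling, $f_t$ is
  $(t+2)$-close and all but at most $3t$ duties are active on its roots.
  For $t=0$, apply Lemma~\ref{lemma:step} to $\bar f$ and its roots.

  Suppose that the assertion holds for $t$. Every guarded state occurs in
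  more than $3k$ duties, and so has slack zero for $f_t$. By
  Lemma~\ref{lemma:valid}, all roots of $f_t$ have their state in $Y$. If
  $t<d$, let $Z$ be the set of common roots of $f_t$ and $f_{t+1}$. By
  Lemma~\ref{lemma:duties}, $Z$ misses at most three states of $Y$, and
  all but at most $3t+3$ duties are active on $Z$. In particular, $Z$
  meets every guarded state. By Lemma~\ref{lemma:step}, $f_{t+1}$ is
  $(t+3)$-close after scaling. This completes the induction.

  We check (i)--(iii) for $f_d$. Every node of $J$ has a coupling
  $(1+o(1))U$. For $a\in A$, the coefficient of $y_az_i$ is $3D+o(D)$ for
  any light node $i$ which $a$ does not touch. For $b\in B$ and light
  $i$, the coefficient of $w_bz_i$ is
  $\lambda_i[b,b']-\lambda_i[b',*]<0$. If the node $n$ were unused, $f_d$
  would be invariant under complementing all variables. A root in a state
  $[a,*]$ would then give a root with $w=\one$, whose state is outside
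  $Y$. This proves~(i).

  Some heavy pair has coupling $(1+o(1))\Gamma U$, while $q_{i_0i_1}=U$.
  The ratio is at least $2^{k-1}$, which proves~(ii).

  Finally, take a guard $g$ and a private node $i$ of $g$ with
  $\bar q_{gi}=U$. Take a light node $i'$ which is not private to $g$,
  and a light node $i''\ne i$ with $\bar q_{i'i''}=U$. Then
  $q_{gi}q_{i'i''}=(1+o(1))U^2$ and $q_{gi'}q_{ii''}=o(U^2)$. If numbers
  $\beta_j$ as in~(iii) existed, these two products would have the same
  absolute value. This proves~(iii).
\end{proof}

\section{Concluding remarks} \label{sect:conclusion}

Theorem~\ref{theorem:main} gives only a lower bound, and we do not know
whether the diameter of the ridge graph of $\CutP_n$ is bounded by a
polynomial in $n$. The least $n$ for which some facet has no triangle
neighbour is also unknown. It is at least $9$ by \cite{DDS}, and
presumably far smaller than our construction requires.

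Our proof uses the edges inside both $A$ and $J$, so it does not apply to
the two-party Bell polytopes $\CutP(\K_{r,s})$ and $\CutP(\K_{1,r,s})$.
It remains open whether tight Bell inequalities can be arbitrarily far
from the CHSH and positivity facets.

\end{document}
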